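# A SHORT PROOF OF THE ERROR ESTIMATES FOR A CONTROL-CONSTRAINED PROBLEM GOVERNED BY THE STEADY-STATE NAVIER–STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Casas, Mateos, and Raymond on the distributed control of the stationary Navier–Stokes equations with box constraints, in a $C^2$ domain of dimension two or three. The theorem concerns a nonsingular local solution that satisfies the second order sufficient condition on the critical cone. It bounds the $L^2$ error of the control by $Ch^2$ when the controls are left undiscretized, and by $Ch$ when they are piecewise constant. We require only that the velocity–pressure discretization be conforming, inf-sup stable, and first order accurate for the Stokes problem. The proof compares the discrete state and adjoint state with the linearization of the continuous ones at the optimal control. It needs no error estimate for the Navier–Stokes equations or their adjoint as an input, and no preliminary convergence result. The existence of nearby discrete local solutions follows from the estimate itself.

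**Key words.** optimal control, stationary Navier–Stokes equations, control constraints, finite elements, error estimates

**AMS subject classifications.** 65N30, 65N15, 49M25, 49K20

## 1. Introduction

This paper gives a short proof of the main theorem of Casas, Mateos, and Raymond [4]. That theorem deals with the problem

$$(\mathrm P)\qquad \inf\big\{F(u,y)\mid u\in U_{ad},\ (u,y)\text{ satisfies (1.1)}\big\},$$

in which

$$F(u,y)=\frac12\int_\Omega|y-y_d|^2\,dx+\frac N2\int_\omega|u|^2\,dx,$$

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\mathcal Cu\ \text{ in }\Omega,\qquad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

$$U_{ad}=\big\{u\in L^2(\omega;\mathbb R^m)\mid \alpha_j\le u_j\le\beta_j\text{ a.e. in }\omega,\ 1\le j\le m\big\}.$$

Here $\Omega$ is a bounded $C^2$ domain in dimension two or three, and $\mathcal C$ makes the control act on $\omega\subset\Omega$.

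Let $(\bar u,\bar y)$ be a local solution of (P). Assume that it is nonsingular, meaning that the linearized state equation is well posed, and that it satisfies the second order sufficient condition on the critical cone. Discretize (1.1) by a conforming, inf-sup stable method that is first order accurate for the Stokes problem. We prove in Theorem 4.3 that, for small $h$, the discrete problem has local solutions in a fixed neighborhood of $(\bar u,\bar y)$. All of them satisfy

$$\|\bar u_h-\bar u\|_{L^2}\le Ch^2 \tag{1.2}$$

if the controls are not discretized, as proposed by Hinze [14], and

$$\|\bar u_h-\bar u\|_{L^2}\le Ch \tag{1.3}$$

if they are piecewise constant on a triangulation of a polygonal or polyhedral $\omega$. This contains [4, Theorem 4.18], together with the existence of the discrete solutions to which that theorem applies.

Let us describe the earlier proofs, writing $J$ and $J_h$ for the continuous and discrete reduced functionals. The argument of [4] has five stages:

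(a) Discrete states are constructed for all controls near $\bar u$.

(b) An $L^2$ error estimate for the Navier–Stokes equations, uniform in these controls, is taken from [12].

(c) The discrete adjoint equation is shown to be well posed. Its error is estimated in $H^1$ and then, by duality, in $L^2$.

(d) The solution $\bar u$ is shown to be a strict local minimum, and discrete minima are shown to converge to it.

(e) The convergence is improved to $L^\infty$. This places $\bar u_h-\bar u$ in an enlarged critical cone, on which $J''$ is coercive.

Casas and Tröltzsch [6] later proved an abstract theorem that shortens (e), and this gives the shortest earlier route we know. Their theorem assumes a uniform estimate of $J_h'-J'$ and a convergent sequence of discrete solutions, so that (a)–(d) remain. Fuica and Otárola [11] also prove convergence first and rates afterwards, for a pointwise tracking functional. For $N=0$, which we do not treat, see Fuica and Jork [10].

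These proofs of (1.2) and (1.3) compare the discrete adjoint state $\Phi_u^h$ with the continuous adjoint state for the same control $u$. We compare it instead with $\bar\Phi+\Psi_{u-\bar u}$, the linearization of the continuous adjoint state at $\bar u$. We carry out (a) for the state and the adjoint state together. The fixed point equation used there, read in $L^2$, gives at once

$$\|\Phi_u^h-\bar\Phi-\Psi_{u-\bar u}\|_{L^2}\le C\big(h^2+\|u-\bar u\|_{L^2}^2\big).$$

This replaces (b) and (c). It also reduces (e) to a property of one quadratic form, so that $J''$ is never needed away from $\bar u$. Finally, the quadratic remainder can be absorbed on a ball whose radius is independent of $h$, and this removes (d). We use no inverse inequality, no quasi-uniformity of the meshes, no maximum norm error estimate, and no regularity of $\bar u$.

The individual tools are known. The contraction argument is that of Brezzi, Rappaz, and Raviart [3]. For the passage from linear estimates to nonlinear ones in weaker norms, see [8] and [12, Chapter IV]. Gunzburger, Hou, and Svobodny [13] applied this theory to the coupled optimality system without control constraints. Here the control stays outside the fixed point equation, as a parameter. Lemma 3.4 uses the usual compactness argument for Legendre forms [2, 4, 6], and its conclusion is an $L^2$ version of the joint growth of the first and second variations assumed for affine problems in [9, 15]. Minimizing over a ball and then showing that the minimizer is interior is also standard [4, 5, 16]. Our contribution is the way these tools are combined.

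Section 2 fixes the setting. Section 3 treats the continuous problem, and section 4 the discrete one. No result of [4] is used.

## 2. Assumptions and preliminary results

The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, open, connected, and of class $C^2$, and $\omega\subset\Omega$ is open and nonempty. We take $\nu,N>0$, $-\infty\le\alpha_j<\beta_j\le\infty$, and $f,y_d\in\mathbf L^2(\Omega)$. Boldface denotes spaces of $\mathbb R^d$-valued functions. The control operator is $\mathcal Cu=Mu\chi_\omega$, where $M:\omega\to\mathbb R^{d\times m}$ is Lipschitz. Thus $\mathcal C^*\Phi=M^T\Phi|_\omega$.

We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for all $L^2$ products and norms. The norms of $\mathbf H^{-1}(\Omega)$, $\mathbf H_0^1(\Omega)$, and $\mathbf H^2(\Omega)$ are $\|\cdot\|_{-1}$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The same symbols denote the Euclidean product norms of pairs. Constants $C$ may depend on the data and on $(\bar u,\bar y)$, but not on $h$. We set

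$$\mathbf V=\{y\in\mathbf H_0^1(\Omega)\mid\operatorname{div}y=0\},\qquad a(y,z)=\nu\int_\Omega\nabla y:\nabla z\,dx,\qquad b(y,z,\xi)=\int_\Omega(y\cdot\nabla)z\cdot\xi\,dx.$$

Since $H^1(\Omega)\subset L^4(\Omega)$, the form $b$ is bounded on $\mathbf H_0^1(\Omega)^3$. We define $B(y)$, $B'(y)z$, and $B'(y)^*\xi$ in $\mathbf H^{-1}(\Omega)$ by

$$\langle B(y),\xi\rangle=b(y,y,\xi),\qquad \langle B'(y)z,\xi\rangle=\langle B'(y)^*\xi,z\rangle=b(y,z,\xi)+b(z,y,\xi).$$

**Lemma 2.1.** *Let $w_1,w_2,w_3\in\mathbf H_0^1(\Omega)$ and $\{i,j,k\}=\{1,2,3\}$. If $w_i\in\mathbf H^2(\Omega)$, then*

$$|b(w_1,w_2,w_3)|\le C\|w_i\|_2\|w_j\|_1\|w_k\|_0.$$

*Proof.* If $k=2$, integrate by parts, so that in all cases $w_k$ is not differentiated. A term containing $\nabla w_i$ is bounded by $C\|\nabla w_i\|_{L^4}\|w_j\|_{L^4}\|w_k\|_0$. A term containing $\nabla w_j$ is bounded by $C\|w_i\|_{L^\infty}\|\nabla w_j\|_0\|w_k\|_0$. Now use $H^1\subset L^4$ and $H^2\subset L^\infty$. □

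Let $L_0^2(\Omega)$ be the space of $L^2$ functions with zero mean. The Stokes problem is associated with the bounded symmetric form

$$\mathcal A\big((z,q),(\xi,\lambda)\big)=a(z,\xi)-(q,\operatorname{div}\xi)-(\lambda,\operatorname{div}z).$$

For $g\in\mathbf H^{-1}(\Omega)$ there is a unique $Tg\in\mathbf H_0^1(\Omega)\times L_0^2(\Omega)$ with

$$\mathcal A\big(Tg,(\xi,\lambda)\big)=\langle g,\xi\rangle\qquad\forall(\xi,\lambda)\in\mathbf H_0^1(\Omega)\times L_0^2(\Omega); \tag{2.1}$$

see [12, Chapter I]. We denote its velocity component by $Sg$. It is the element of $\mathbf V$ satisfying $a(Sg,\xi)=\langle g,\xi\rangle$ for all $\xi\in\mathbf V$. We use the classical regularity theorem for the Stokes problem in $C^2$ domains ([7], [18, Chapter I, section 2]) in the form

$$g\in\mathbf L^s(\Omega)\ \Longrightarrow\ Sg\in\mathbf W^{2,s}(\Omega),\qquad s\in\{3/2,\,2\}. \tag{2.2}$$

For a closed subspace $\mathbf Z\subset\mathbf H_0^1(\Omega)$, the state and adjoint equations in $\mathbf Z$ are

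$$y\in\mathbf Z,\qquad a(y,\xi)+\langle B(y),\xi\rangle=(f+\mathcal Cu,\xi)\quad\forall\xi\in\mathbf Z, \tag{2.3}$$

$$\Phi\in\mathbf Z,\qquad a(\xi,\Phi)+\langle B'(y)\xi,\Phi\rangle=(y-y_d,\xi)\quad\forall\xi\in\mathbf Z. \tag{2.4}$$

Equation (1.1) is understood as (2.3) with $\mathbf Z=\mathbf V$.

**Definition 2.2.** *A solution $(\bar u,\bar y)$ of (1.1) is nonsingular if the map $z\mapsto a(z,\cdot)+\langle B'(\bar y)z,\cdot\rangle$ is an isomorphism from $\mathbf V$ onto $\mathbf V'$.*

The transposed map is then an isomorphism as well.

## 3. Analysis of the control problem

Local solutions, continuous or discrete, are understood with respect to the norm of $L^2(\omega;\mathbb R^m)\times\mathbf H_0^1(\Omega)$. From now on $(\bar u,\bar y)$ is a nonsingular local solution of (P).

### 3.1. First order optimality conditions

The following standard computation serves for both the continuous and the discrete problem.

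**Lemma 3.1.** *Let $K\subset L^2(\omega;\mathbb R^m)$ be convex, and let $u\mapsto y_u$ be a Lipschitz map from $K$ to $\mathbf Z$ such that each $(u,y_u)$ solves (2.3). Suppose that $u$ is a local minimizer of $u'\mapsto F(u',y_{u'})$ on $K$, and that $\Phi$ solves (2.4) with $y=y_u$. Then*

$$(\mathcal C^*\Phi+Nu,\,u'-u)\ge0\qquad\forall u'\in K.$$

*Proof.* Put $u_t=u+t(u'-u)$ and $z_t=y_{u_t}-y_u$, so that $\|z_t\|_1=O(t)$. Test (2.4) with $z_t$, and test the difference of the two state equations with $\Phi$. This gives

$$(y_u-y_d,z_t)=t(\mathcal C^*\Phi,u'-u)-b(z_t,z_t,\Phi).$$

Hence $0\le F(u_t,y_{u_t})-F(u,y_u)=t(\mathcal C^*\Phi+Nu,u'-u)+O(t^2)$ as $t\downarrow0$. □

By nonsingularity, (2.4) with $\mathbf Z=\mathbf V$ and $y=\bar y$ has a unique solution $\bar\Phi$. We set $\bar d=\mathcal C^*\bar\Phi+N\bar u$.

**Lemma 3.2.** *We have $\bar y,\bar\Phi\in\mathbf H^2(\Omega)$ and*

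$$(\bar d,u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{3.1}$$

*Proof.* The implicit function theorem gives a Lipschitz branch of states through $\bar y$, defined on a small ball around $\bar u$. Lemma 3.1 gives (3.1) for admissible $u$ in that ball, and convexity extends it to $U_{ad}$.

Next, $\bar y=S(f+\mathcal C\bar u-B(\bar y))$, and $B(\bar y)\in\mathbf L^{3/2}$ because $\bar y\in\mathbf L^6$. By (2.2), $\bar y\in\mathbf W^{2,3/2}\subset\mathbf W^{1,3}$. Hence $B(\bar y)\in\mathbf L^2$ and $\bar y\in\mathbf H^2$. Lemma 2.1 now gives $B'(\bar y)^*\bar\Phi\in\mathbf L^2$, so $\bar\Phi=S(\bar y-y_d-B'(\bar y)^*\bar\Phi)\in\mathbf H^2$. □

### 3.2. Linearization of the state and adjoint equations

We treat $w=(y,\Phi)\in\mathbf W:=\mathbf H_0^1(\Omega)^2$ as one unknown and let $S$ act on each component. With

$$G(w)=\big(f-B(y),\ y-y_d-B'(y)^*\Phi\big),\qquad Eu=(\mathcal Cu,0),$$

the pair $\bar w=(\bar y,\bar\Phi)$ satisfies

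$$\bar w=S\bar g,\qquad\text{where }\bar g:=G(\bar w)+E\bar u\in\mathbf L^2(\Omega)^2. \tag{3.2}$$

The map $G$ is a polynomial of degree two. For $e=(z,\Psi)\in\mathbf W$,

$$G(\bar w+e)=G(\bar w)+De+R(e), \tag{3.3}$$

where

$$De=\big(-B'(\bar y)z,\ z-B'(z)^*\bar\Phi-B'(\bar y)^*\Psi\big),\qquad R(e)=-\big(B(z),\ B'(z)^*\Psi\big).$$

Every trilinear term in $De$ contains $\bar y$ or $\bar\Phi$. Therefore Lemmas 2.1 and 3.2 give

$$\|De\|_0\le C\|e\|_1,\qquad\|De\|_{-1}\le C\|e\|_0. \tag{3.4}$$

Moreover $R(0)=0$, and the boundedness of $b$ gives

$$\|R(e)-R(e')\|_{-1}\le C(\|e\|_1+\|e'\|_1)\|e-e'\|_1. \tag{3.5}$$

**Lemma 3.3.** *The operator $L=I-SD$ is an automorphism of $\mathbf W$. Both $L$ and $L^{-1}$ are lower triangular, and*

$$\|L^{-1}e\|_0\le C\|e\|_0\qquad\forall e\in\mathbf W. \tag{3.6}$$

*Proof.* The operator $L$ is bounded and lower triangular, with diagonal entries $I+SB'(\bar y)$ and $I+SB'(\bar y)^*$. For $\eta\in\mathbf H_0^1(\Omega)$, the equation $z+SB'(\bar y)z=\eta$ says that $\zeta=z-\eta$ belongs to $\mathbf V$ and satisfies

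$$a(\zeta,\xi)+\langle B'(\bar y)\zeta,\xi\rangle=-\langle B'(\bar y)\eta,\xi\rangle\qquad\forall\xi\in\mathbf V.$$

By Definition 2.2 the first diagonal entry is thus invertible. The transposed isomorphism gives the same for the second, so $L$ has a bounded lower triangular inverse. Finally, $L^{-1}=I+L^{-1}SD$, and $\|L^{-1}SDe\|_1\le C\|De\|_{-1}\le C\|e\|_0$ by (3.4). □

For $v\in L^2(\omega;\mathbb R^m)$ we define

$$e_v=(z_v,\Psi_v)=L^{-1}SEv,\qquad\text{so that }\|e_v\|_1\le C\|v\|_0.$$

Written out, $e_v=S(De_v+Ev)$ means that $z_v,\Psi_v\in\mathbf V$ and that, for all $\xi\in\mathbf V$,

$$\begin{aligned}a(z_v,\xi)+\langle B'(\bar y)z_v,\xi\rangle&=(\mathcal Cv,\xi),\\ a(\xi,\Psi_v)+\langle B'(\bar y)\xi,\Psi_v\rangle&=(z_v,\xi)-\langle B'(z_v)\xi,\bar\Phi\rangle.\end{aligned}$$

In particular $z_v$ is the linearized state. Taking $\xi=\Psi_v$ in the first equation and $\xi=z_v$ in the second, we obtain

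$$(\mathcal C^*\Psi_v,v)=\|z_v\|_0^2-2b(z_v,z_v,\bar\Phi). \tag{3.7}$$

### 3.3. Second order optimality conditions

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\omega;\mathbb R^m)$ such that, for every $j$ and almost everywhere,

$$v_j\ge0\ \text{ where }\bar u_j=\alpha_j,\qquad v_j\le0\ \text{ where }\bar u_j=\beta_j, \tag{3.8}$$

and $v_j=0$ where $\bar d_j\ne0$. By (3.1), $\bar u_j=\alpha_j$ where $\bar d_j>0$, and $\bar u_j=\beta_j$ where $\bar d_j<0$. Thus (3.8) implies $\bar d_jv_j\ge0$. Consequently $v\in C_{\bar u}$ if and only if (3.8) holds and $(\bar d,v)=0$.

The second order sufficient condition, which is condition (3.15) of [4], reads

$$\|z_v\|_0^2-2b(z_v,z_v,\bar\Phi)+N\|v\|_0^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.9}$$

**Lemma 3.4.** *If (3.9) holds, there is $\delta>0$ such that*

$$(\bar d+Nv+\mathcal C^*\Psi_v,\,v)\ge\delta\|v\|_0^2\qquad\text{whenever }\bar u+v\in U_{ad}\text{ and }\|v\|_0\le\delta. \tag{3.10}$$

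*Proof.* Otherwise there are $0<t_k\le1/k$ and $v_k$ with $\|v_k\|_0=1$, $\bar u+t_kv_k\in U_{ad}$, and

$$t_k^{-1}(\bar d,v_k)+N+(\mathcal C^*\Psi_{v_k},v_k)<1/k.$$

Along a subsequence $v_k\rightharpoonup v$. Then $\|v\|_0\le1$, and $v$ satisfies (3.8) because these conditions define a closed convex set. By Rellich's theorem $\Psi_{v_k}\to\Psi_v$ in $\mathbf L^2(\Omega)$, so the third term tends to $(\mathcal C^*\Psi_v,v)$.

The first term is therefore bounded above, and it is nonnegative by (3.1). It follows that $(\bar d,v)=0$, that is, $v\in C_{\bar u}$, and that

$$N+(\mathcal C^*\Psi_v,v)\le0.$$

This forces $v\ne0$ and $N\|v\|_0^2+(\mathcal C^*\Psi_v,v)\le0$. By (3.7), this contradicts (3.9). □

## 4. Numerical approximation of the control problem

### 4.1. The discrete problem

Let $\mathbf X_h\subset\mathbf H_0^1(\Omega)$ and $M_h\subset L_0^2(\Omega)$, $0<h\le1$, be finite dimensional spaces satisfying the uniform inf-sup condition

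$$(\mathrm{A1})\qquad \|q\|_0\le C\sup_{0\ne\xi\in\mathbf X_h}\frac{(q,\operatorname{div}\xi)}{\|\xi\|_1}\qquad\forall q\in M_h.$$

Then the Galerkin approximation $T_hg\in\mathbf X_h\times M_h$ of (2.1) is well defined, and $\|T_hg\|_{\mathbf H_0^1\times L_0^2}\le C\|g\|_{-1}$; see [12, Chapter II]. Its velocity component $S_hg$ is the element of

$$\mathbf V_h=\{\xi\in\mathbf X_h\mid(\lambda,\operatorname{div}\xi)=0\ \ \forall\lambda\in M_h\}$$

satisfying $a(S_hg,\xi)=\langle g,\xi\rangle$ for all $\xi\in\mathbf V_h$. We also assume that

$$(\mathrm{A2})\qquad\|(T-T_h)g\|_{\mathbf H_0^1\times L_0^2}\le Ch\|g\|_0\qquad\forall g\in\mathbf L^2(\Omega).$$

These are hypotheses (H3) and (S2) of [4], and we need no others on $\mathbf X_h$ and $M_h$. The next lemma is the classical Aubin–Nitsche estimate.

**Lemma 4.1.** *For all $g\in\mathbf L^2(\Omega)$, $\|(S-S_h)g\|_0\le Ch^2\|g\|_0$.*

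*Proof.* For $g'\in\mathbf L^2(\Omega)$, symmetry, Galerkin orthogonality, and (A2) give

$$(g',(S-S_h)g)=\mathcal A\big(Tg',(T-T_h)g\big)=\mathcal A\big((T-T_h)g',(T-T_h)g\big)\le Ch^2\|g'\|_0\|g\|_0.\qquad\square$$

The discrete state equation is $(y,p)=T_h(f+\mathcal Cu-B(y))$, and the discrete adjoint equation is $(\Phi,\pi)=T_h(y-y_d-B'(y)^*\Phi)$. The pressures are continuous functions of the other variables and can be eliminated. What remains is (2.3) and (2.4) with $\mathbf Z=\mathbf V_h$. The discrete control problem is

$$(\mathrm P_h)\qquad\inf\big\{F(u,y)\mid u\in U_{ad,h},\ (u,y)\text{ satisfies (2.3) with }\mathbf Z=\mathbf V_h\big\}.$$

We consider two choices of $U_{ad,h}$, each with a projection $\Pi_h$ and an exponent $\sigma$.

- *Undiscretized controls.* Here $U_{ad,h}=U_{ad}$, $\Pi_h=I$, and $\sigma=2$.
- *Piecewise constant controls.* Here $\omega$ is polygonal or polyhedral, and is triangulated by simplices of diameter at most $h$. The set $U_{ad,h}$ consists of the elements of $U_{ad}$ that are constant on each simplex, $\Pi_h$ takes the mean value on each simplex, and $\sigma=1$.

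In both cases $\Pi_h$ is an orthogonal projection in $L^2(\omega;\mathbb R^m)$, and $\Pi_hU_{ad}=U_{ad,h}\subset U_{ad}$. Moreover,

$$\|(I-\Pi_h)\mathcal C^*\Phi\|_0\le Ch^\sigma\|\Phi\|_1\quad\forall\Phi\in\mathbf H_0^1(\Omega),\qquad\lim_{h\to0}\|\Pi_h\bar u-\bar u\|_0=0. \tag{4.1}$$

In the first case this is trivial. In the second we use the Poincaré inequality $\|\varphi-\Pi_h\varphi\|_{L^2(\tau)}\le\operatorname{diam}(\tau)\|\nabla\varphi\|_{L^2(\tau)}$, valid for $\varphi\in H^1(\tau)$ on every convex element $\tau$ [1, 17]. It gives the estimate because $M$ is Lipschitz, and the limit because $H^1(\omega)$ is dense in $L^2(\omega)$.

### 4.2. Numerical analysis of the state and adjoint equations

Together, the discrete state and adjoint equations read

$$w=S_h\big(G(w)+Eu\big). \tag{4.2}$$

**Lemma 4.2.** *Assume (A1) and (A2). There exist $r,\rho_0,C>0$ such that the following holds for $0<h\le\rho_0$ and $u=\bar u+v$ with $\|v\|_0\le\rho_0$. Equation (4.2) has exactly one solution $w_u^h=(y_u^h,\Phi_u^h)$ with $\|w_u^h-\bar w\|_1<r$. This solution is a Lipschitz function of $u$, and*

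$$\|w_u^h-\bar w\|_1\le C(h+\|v\|_0), \tag{4.3}$$

$$\|w_u^h-\bar w-e_v\|_0\le C(h^2+\|v\|_0^2). \tag{4.4}$$

*Furthermore, $y_u^h$ is the only discrete state for $u$ with $\|y-\bar y\|_1\le r$.*

*Proof.* (i) Put $w=\bar w+e$. By (3.2) and (3.3), equation (4.2) is equivalent to

$$Le=SEv+(S_h-S)(\bar g+Ev+De)+S_hR(e),$$

that is, to

$$e=\Lambda_v(e):=e_v+L^{-1}\big[(S_h-S)(\bar g+Ev+De)+S_hR(e)\big]. \tag{4.5}$$

By (A2), (3.4), (3.5), and the uniform boundedness of $S_h$, there is $C_0\ge1$ such that $\|\Lambda_0(0)\|_1\le C_0h$ and

$$\|\Lambda_v(e)-\Lambda_{v'}(e')\|_1\le C_0\|v-v'\|_0+C_0\big(h+\|e\|_1+\|e'\|_1\big)\|e-e'\|_1.$$

Take $r=1/(6C_0)$ and $\rho_0=r/(8C_0)$. On the ball $\|e\|_1\le r$, the map $\Lambda_v$ has Lipschitz constant at most $1/2$, and

$$\|\Lambda_v(e)\|_1\le C_0(h+\|v\|_0)+\tfrac12\|e\|_1<r.$$

So $\Lambda_v$ has a unique fixed point $e$ in this ball. It satisfies $\|e\|_1\le2C_0(h+\|v\|_0)<r$, and it is Lipschitz in $v$ with constant $2C_0$. This proves (4.3).

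(ii) We now read (4.5) in $L^2$. By (3.6) and Lemma 4.1, followed by (3.4) and (3.5),

$$\|e-e_v\|_0\le Ch^2\|\bar g+Ev+De\|_0+C\|R(e)\|_{-1}\le C\big(h^2+\|e\|_1^2\big).$$

Together with (4.3), this gives (4.4).

(iii) Since $L^{-1}$ is lower triangular, the first component of $\Lambda_v(z,\Psi)$ does not depend on $\Psi$. Its fixed points are exactly those $z$ for which $\bar y+z$ is a discrete state for $u$. Taking $\Psi=0$ in (i) shows that this component has Lipschitz constant at most $1/2$ on $\|z\|_1\le r$. It therefore has at most one fixed point there. □

The discrete adjoint equation is affine in $\Phi$. Uniqueness in an open ball thus shows that $\Phi_u^h$ is its only solution for $y=y_u^h$.

### 4.3. Error estimates

**Theorem 4.3.** *Under the assumptions of section 2, let $(\bar u,\bar y)$ be a nonsingular local solution of* (P) *satisfying (3.9), and assume (A1) and (A2). There exist $\rho,r,h_0,C>0$ such that, for $0<h\le h_0$, problem $(\mathrm P_h)$ has a local solution in*

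$$\mathcal N=\{(u,y)\mid\|u-\bar u\|_0\le\rho,\ \|y-\bar y\|_1\le r\},$$

*and every local solution $(\bar u_h,\bar y_h)\in\mathcal N$ of $(\mathrm P_h)$ satisfies*

$$\|\bar u_h-\bar u\|_0\le\begin{cases}Ch^2&\text{for undiscretized controls,}\\ Ch&\text{for piecewise constant controls.}\end{cases}$$

*In particular, these bounds hold for small $h$ along any family of discrete local solutions converging to $(\bar u,\bar y)$.*

*Proof.* Take $r,\rho_0$ from Lemma 4.2 and $\delta$ from Lemma 3.4. For $h\le\rho_0$ and $u=\bar u+v$ with $\|v\|_0\le\rho_0$, we have $\|\Phi_u^h\|_1\le\|\bar\Phi\|_1+r$. Hence (4.4) and (4.1) give

$$\|\mathcal C^*(\bar\Phi+\Psi_v)-\Pi_h\mathcal C^*\Phi_u^h\|_0\le C_1\big(h^\sigma+\|v\|_0^2\big). \tag{4.6}$$

Set

$$\rho=\min\{\rho_0,\ \delta,\ \delta/(2C_1)\},\qquad K_h=\{u\in U_{ad,h}\mid\|u-\bar u\|_0\le\rho\},\qquad J_h(u)=F(u,y_u^h).$$

Choose $h_0\le\rho_0$ so that $\Pi_h\bar u\in K_h$ and $2C_1h^\sigma/\delta<\rho$ for $h\le h_0$. By Lemma 4.2, the feasible pairs of $(\mathrm P_h)$ in $\mathcal N$ are exactly the pairs $(u,y_u^h)$ with $u\in K_h$.

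(i) *The estimate.* Let $u=\bar u+v$ be any local minimizer of $J_h$ on $K_h$. Lemma 3.1, with $\mathbf Z=\mathbf V_h$ and $u'=\Pi_h\bar u$, gives $(\mathcal C^*\Phi_u^h+Nu,\,u-\Pi_h\bar u)\le0$. Since $\Pi_hu=u$ and $\Pi_h$ is self-adjoint, this reads

$$(\Pi_h\mathcal C^*\Phi_u^h+Nu,\,v)\le0.$$

On the other hand, $\bar d+Nv=\mathcal C^*\bar\Phi+Nu$, so (3.10) reads

$$(\mathcal C^*(\bar\Phi+\Psi_v)+Nu,\,v)\ge\delta\|v\|_0^2.$$

Subtracting and using (4.6), we find

$$\delta\|v\|_0\le C_1h^\sigma+C_1\|v\|_0^2\le C_1h^\sigma+\tfrac\delta2\|v\|_0,$$

and therefore

$$\|u-\bar u\|_0\le\frac{2C_1}{\delta}\,h^\sigma. \tag{4.7}$$

If $(\bar u_h,\bar y_h)\in\mathcal N$ is a local solution of $(\mathrm P_h)$, then $\bar u_h$ is a local minimizer of $J_h$ on $K_h$, because $u\mapsto y_u^h$ is continuous. Thus (4.7) applies to $\bar u_h$.

(ii) *Existence.* The set $K_h$ is nonempty, bounded, closed, and convex. Along a subsequence of a minimizing sequence for $J_h$, the controls converge weakly to some $u\in K_h$, and the states converge in the finite dimensional space $\mathbf V_h$. The limit pair satisfies (2.3) and lies in $\mathcal N$, so it equals $(u,y_u^h)$. By weak lower semicontinuity of the norm, $u$ minimizes $J_h$ on $K_h$.

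Now (4.7) gives $\|u-\bar u\|_0<\rho$, and Lemma 4.2 gives $\|y_u^h-\bar y\|_1<r$. The pair $(u,y_u^h)$ is thus interior to $\mathcal N$ and minimizes $F$ among the feasible pairs in $\mathcal N$. Hence it is a local solution of $(\mathrm P_h)$. □

We finish with the estimates for the remaining variables, which are stated in [4] after the main theorem. Let $\bar\Phi_h=\Phi_{\bar u_h}^h$, and let $\bar p,\bar\pi$ and $\bar p_h,\bar\pi_h$ be the continuous and discrete pressures of the state and adjoint equations.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, for $0<h\le h_0$, every local solution $(\bar u_h,\bar y_h)\in\mathcal N$ of $(\mathrm P_h)$ satisfies*

$$\|\bar y_h-\bar y\|_1+\|\bar p_h-\bar p\|_0+\|\bar\Phi_h-\bar\Phi\|_1+\|\bar\pi_h-\bar\pi\|_0\le Ch.$$

*Proof.* Put $v=\bar u_h-\bar u$ and $e=w_{\bar u_h}^h-\bar w$. By Theorem 4.3 and (4.3), $\|v\|_0+\|e\|_1\le Ch$. The four errors are the components of

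$$(T_h-T)\bar g+T_h\big(Ev+De+R(e)\big).$$

The first term is $O(h)$ by (A2). The second is $O(h)$ by (3.4), (3.5), and the uniform boundedness of $T_h$. □
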